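# Existence of the best m-term approximants: exact conditions for subfamilies and equivalent norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bechler proved that best $m$-term approximants exist for a Bessel dictionary in a Hilbert space which has the uniform linear independence property (ULI). We replace these two assumptions by one weaker condition, the *splitting property*. In any separable Banach space this condition is necessary and sufficient for the existence of best $\mu$-term approximants for all $\mu\le m$, all subfamilies of the dictionary and all equivalent norms. If the space is reflexive, the same equivalence holds for the given norm alone. For the whole dictionary in a reflexive space, existence in all equivalent norms is shown to force the set of $m$-term sums to be weakly sequentially closed. In $L^p$, $1<p<\infty$, we obtain ULI and existence for all lattice Gabor systems and all affine wavelet systems with rational dilation. We also obtain existence for Gabor systems over arbitrary locally finite sets when the window is in the Gelfand–Shilov class $S^1_1$.

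**Mathematics Subject Classification (2020).** Primary 41A50; Secondary 41A46, 41A65, 42C15, 46B03.

**Keywords.** Nonlinear approximation, Proximinal sets, Equivalent norms, Gabor systems, Wavelets.

**1. Introduction.** The $m$-term sums from a countable dictionary form a union of countably many finite dimensional spaces, and the distance to such a set need not be attained. For bases and biorthogonal systems the existence of nearest points was studied by Baishanski [1] and Wojtaszczyk [9]. For redundant dictionaries the closest result known to us is the theorem of Bechler [2, Theorem 3.1]: in a Hilbert space, the Bessel inequality and ULI($m$) together guarantee existence. Both assumptions pass to subfamilies and to smaller values of $m$, so the conclusion does too. This leads to the question: *exactly which dictionaries satisfy this conclusion?*

We answer it in every separable reflexive Banach space. The answer depends only on the weak topology, although the question concerns one particular norm. The same condition is sufficient in all separable Banach spaces, and it is necessary there if all equivalent norms are considered. In contrast with the partial converse [2, Theorem 3.2], our converse statements involve no perturbation of the dictionary.

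The paper [2] also asks to what extent Gabor and wavelet frames have ULI. We show that all lattice Gabor systems and all affine wavelet systems with rational dilation have it. For Gaussian and similar windows we prove existence over every locally finite set of time-frequency shifts, where both assumptions of [2] may fail. On the other hand, we construct a Gabor frame for which best two-term approximants need not exist.

Section 2 contains the definitions and first examples. The three theorems and their consequences are stated in Section 3, and the theorems are proved in Section 4.

**2. Preliminaries.** Throughout, $X$ is a separable Banach space over $\mathbb R$ or $\mathbb C$, and $m\in\mathbb N$. A set $C\subset X$ is *proximinal* if every $x\in X$ has a nearest point in $C$. We pass to subsequences without changing notation.

**Definition 2.1.** A *dictionary* is a sequence $\Phi=(\phi_j)_{j\in\mathbb N}$ in $X$ with $0<\inf_j\|\phi_j\|\le\sup_j\|\phi_j\|<\infty$. Its terms are called *atoms*. For $I\subset\mathbb N$ and finite $A\subset\mathbb N$ put
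$$\Phi_I=(\phi_j)_{j\in I},\qquad V_A=\operatorname{span}\Phi_A,\qquad \Sigma_m(\Phi_I)=\bigcup\{V_A: A\subset I,\ \#A\le m\}.$$

Completeness, which is required in [2], will play no role.

**Definition 2.2** ([2])**.** A dictionary has ULI($m$) if there is $c_m>0$ such that
$$\Big\|\sum_{j\in A}a_j\phi_j\Big\|\ge c_m\Big(\sum_{j\in A}|a_j|^2\Big)^{1/2}$$
for all scalars $a_j$, whenever $\#A\le m$ and $\Phi_A$ is linearly independent. It has ULI if this holds for every $m$. A dictionary in a Hilbert space is *Bessel* if $\sum_j|\langle x,\phi_j\rangle|^2\le B\|x\|^2$ for some $B$ and all $x$.

In [2] one takes $\#A=m$. This makes no difference when the span of $\Phi$ is infinite dimensional, since independent families can then be enlarged.

**Definition 2.3.** A sequence $(W_n)$ of subspaces of $X$ is *weakly null* if $\|f|_{W_n}\|\to0$ for every $f\in X^*$. Equivalently, every bounded sequence of vectors $w_n\in W_n$ tends weakly to $0$.

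**Definition 2.4.** A dictionary has the *splitting property* SP($m$) if every sequence of pairwise disjoint sets $C_n\subset\mathbb N$ with $\#C_n\le m$ has a subsequence along which
$$V_{C_n}=U+W_n, \tag{2.1}$$
where $U$ is a fixed subspace and $(W_n)$ is weakly null. It has the *vanishing property* VP($m$) if $(V_{C_n})$ is itself weakly null for every such sequence.

Clearly VP($m$) implies SP($m$), and neither property changes under an equivalent renorming. In a Hilbert space, VP($m$) says that the orthogonal projections onto $V_{C_n}$ tend strongly to $0$.

**Proposition 2.5.** *If $\phi_j\to0$ weakly and $\Phi$ has ULI($m$), then $\Phi$ has VP($m$). In particular, this holds for Bessel dictionaries with ULI($m$).*

*Proof.* Let $y_n\in V_{C_n}$ be bounded, and expand $y_n$ in a maximal independent subfamily of $\Phi_{C_n}$. There are at most $m$ terms, their coefficients are bounded, and their indices tend to infinity. Hence $y_n\to0$ weakly. Finally, the Bessel inequality implies $\langle x,\phi_j\rangle\to0$ for all $x$. $\square$

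The space $U$ in (2.1) may be nonzero even for a frame.

**Example 2.6.** Let $(e_i)_{i\ge0}$ be an orthonormal basis, and let $\Phi$ consist of this basis and the vectors $e_i+2^{-i}e_0$, $i\ge1$. The span of each pair $e_i,\ e_i+2^{-i}e_0$ contains $e_0$, so VP(2) and ULI(2) fail. However, SP($m$) holds for all $m$. Indeed, along a subsequence either every $\Phi_{C_n}$ contains such a pair or none does. In the first case (2.1) holds with $U=\operatorname{span}\{e_0\}$, and in the second with $U=\{0\}$.

We shall also consider dictionaries generated by groups. A subset of a locally compact group is *locally finite* if it meets every compact set in a finite set. We write $z_n\to\infty$ if $z_n$ eventually stays outside every compact set.

**Definition 2.7.** Let $G$ be a second countable locally compact group. Let $\pi(z)$, $z\in G$, be surjective linear isometries of $X$ such that $\pi(z)\pi(z')$ is a unimodular multiple of $\pi(zz')$, and
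$$\pi(z_n)x\to0\ \text{ weakly whenever } x\in X \text{ and } z_n\to\infty. \tag{2.2}$$
If $\Lambda\subset G$ is infinite and locally finite, and $\mathcal G\subset X\setminus\{0\}$ is finite and nonempty, we call $(\pi(\lambda)g)_{\lambda\in\Lambda,\,g\in\mathcal G}$ an *orbit dictionary*.

**3. Formulation of results.** The main result is the following characterization.

**Theorem 3.1.** *For a dictionary $\Phi$ in a separable Banach space $X$, consider the conditions:*

(a) *$\Phi$ has SP($m$).*

(b) *For every $I\subset\mathbb N$ and every $\mu\le m$, the set $\Sigma_\mu(\Phi_I)$ is proximinal in every equivalent norm on $X$.*

(c) *For every $I\subset\mathbb N$ and every $\mu\le m$, the set $\Sigma_\mu(\Phi_I)$ is proximinal in the given norm.*

*Then* (a) *and* (b) *are equivalent, and they imply* (c). *If $X$ is reflexive, in particular if it is a Hilbert space, all three conditions are equivalent.*

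By Proposition 2.5, this contains [2, Theorem 3.1]. Reflexivity cannot be omitted from the last statement: the unit vector basis of $\ell^1$ satisfies (c) but not SP(1).

The second theorem concerns the whole dictionary and a single $m$. The sufficiency of its condition is classical, and the new part is necessity.

**Theorem 3.2.** *Let $\Phi$ be a dictionary in a separable reflexive space $X$. Then $\Sigma_m(\Phi)$ is proximinal in every equivalent norm if and only if it is weakly sequentially closed. If $X$ is a Hilbert space, this is also equivalent to the proximinality of $\Sigma_m(T\Phi)$, in the given norm, for every bounded invertible operator $T$ on $X$.*

The third theorem verifies our condition for two large classes. No Bessel inequality is assumed, and in (ii) there is no separation or density condition on $\Lambda$.

**Theorem 3.3.** *Let $\Phi$ be an orbit dictionary satisfying one of the following conditions:*

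(i) *the set $\Lambda^{-1}\Lambda$ is locally finite;*

(ii) *$G$ is a Lie group and, for each $g\in\mathcal G$, the map $z\mapsto\pi(z)g$ from $G$ to $X$ is real analytic.*

*Then $\Phi$ has VP($m$) for every $m$, and hence satisfies condition* (b) *of Theorem 3.1 for every $m$. In case* (i) *it also has ULI.*

Under independence assumptions Theorem 3.1 takes a simpler form, which identifies the exact replacement for the Bessel inequality.

**Corollary 3.4.** *Let $X$ be reflexive. If every $2m$ atoms are linearly independent, then* (c) *is equivalent to VP($m$). If $\Phi$ has ULI($m$) and no two atoms are parallel, then* (c) *holds if and only if $\phi_j\to0$ weakly.*

*Proof.* In the first case $V_{C_n}\cap V_{C_{n'}}=\{0\}$ for $n\ne n'$, so $U=\{0\}$ in (2.1). Thus SP($m$) says that every subsequence of $(V_{C_n})$ has a weakly null subsequence, which is VP($m$). The second statement follows from the first with $m=1$ and from Proposition 2.5. $\square$

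For Gabor systems we use $\pi(x,\omega)g(t)=e^{2\pi i\omega\cdot t}g(t-x)$. The Gelfand–Shilov class $S^1_1$ consists of the smooth functions $g$ on $\mathbb R^d$ such that
$$\sup_t|t^\alpha\partial^\beta g(t)|\le C^{|\alpha|+|\beta|+1}\alpha!\,\beta! \tag{3.1}$$
for some $C$ and all multi-indices $\alpha,\beta$. It contains the Gaussians and the Hermite functions.

**Corollary 3.5.** *Let $1<p<\infty$. Every element of $L^p(\mathbb R^d)$ has a best $m$-term approximant, for every $m$, from each of the following systems and from each of their subfamilies:*

1. *$(\pi(\lambda)g)_{\lambda\in\Lambda}$, where $0\ne g\in L^p$ and $\Lambda\subset\mathbb R^{2d}$ is a lattice;*
2. *$(|\det M|^{j/p}\psi(M^j\cdot-k))_{j\in\mathbb Z,\,k\in\mathbb Z^d}$, where $0\ne\psi\in L^p$ and $M$ is an invertible rational matrix with $|\det M|\neq1$;*
3. *$(\pi(\lambda)g)_{\lambda\in\Lambda}$, where $0\ne g\in S^1_1$ and $\Lambda\subset\mathbb R^{2d}$ is any locally finite set.*

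*The systems in 1 and 2 have ULI.*

*Proof.* By density, it suffices to check (2.2) on the integrals $\int(\pi(z)f)h$ with $f,h$ bounded and compactly supported. For time-frequency shifts these vanish for large $|x|$. By the Riemann–Lebesgue lemma they tend to $0$ as $|\omega|\to\infty$, uniformly for bounded $x$. Hence Theorem 3.3(i) gives case 1.

In case 2 take $G=\mathbb R^d\rtimes\mathbb Z$ with $(b,j)(b',j')=(b+M^{-j}b',j+j')$, and put
$$\pi(b,j)f(t)=|\det M|^{j/p}f(M^j(t-b)),\qquad \Lambda=\{(M^{-j}k,j): j\in\mathbb Z,\ k\in\mathbb Z^d\}.$$
The integrals are bounded by a constant times $\min(|\det M|^{j/p},|\det M|^{j/p-j})$, and they vanish for bounded $j$ and large $|b|$. This proves (2.2). The elements of $\Lambda^{-1}\Lambda$ are $(M^{j-j'}k'-k,\ j'-j)$. When $|j-j'|$ is bounded, their first coordinates are rational vectors with a common denominator. So Theorem 3.3(i) applies.

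In case 3 we may assume that $\Lambda$ is infinite. Applying (3.1) to $\alpha+\gamma$ with $|\gamma|\le d+1$ gives the same bound for $\|t^\alpha\partial^\beta g\|_p$, with another constant. Hence the Taylor expansion
$$\pi(x,\omega)g=\sum_{\alpha,\beta}\frac{(2\pi i\omega)^\alpha(-x)^\beta}{\alpha!\,\beta!}\,t^\alpha\partial^\beta g$$
converges absolutely in $L^p$ near the origin. Analyticity elsewhere follows from $\pi(x_0+x,\omega_0+\omega)=e^{2\pi i\omega\cdot x_0}\pi(x_0,\omega_0)\pi(x,\omega)$. Now apply Theorem 3.3(ii). $\square$

For instance, case 3 covers the Gaussian in $L^2(\mathbb R)$ with $\Lambda=\{(\pm\sqrt k,\pm\sqrt l):k,l\in\mathbb N\}$. This system is not Bessel, because the number of points of $\Lambda$ in a unit disc is unbounded. It also fails ULI(2), because $\Lambda$ contains arbitrarily close pairs.

**Remark 3.6.** The assertion about ULI in case 1 does not extend to separated sets. By [4, Theorem 1.1], some nonzero Schwartz function on $\mathbb R$ has twelve distinct time-frequency shifts which are linearly dependent. Approximate this configuration by rational ones. Each of these lies in a lattice, so it gives independent shifts by Linnell's theorem [5], while the lower Riesz bounds tend to $0$. Translating the configurations far apart produces a separated set on which ULI(12) fails.

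Some assumption on the window is needed in case 3, even for frames.

**Example 3.7.** Let $\chi$ be the indicator function of $[0,1)$. Put $N_0=0$, $N_k=2^{k^4}$ for $k\ge1$, $c_k=4^{-k^2}$, and
$$g=\sum_{k\ge0}c_k\chi(\cdot-N_k),\qquad \Lambda=\mathbb Z^2\cup\{\lambda_k:k\ge1\},\qquad \lambda_k=\Big(-N_k,\frac1{2N_k}\Big).$$
The operator $S=\sum_kc_k\pi(N_k,0)$ is invertible on $L^2(\mathbb R)$, since $\sum_{k\ge1}c_k<1=c_0$. It maps the orthonormal basis $(\pi(\lambda)\chi)_{\lambda\in\mathbb Z^2}$ to $(\pi(\lambda)g)_{\lambda\in\mathbb Z^2}$, which is therefore a Riesz basis. The remaining atoms form a Bessel sequence, because
$$\Big\|\sum_k a_k\pi(\lambda_k)g\Big\|\le\Big\|\sum_k|a_k|\pi(-N_k,0)g\Big\|\le\|S\|\,\|a\|_{\ell^2}.$$
Thus $\Phi=(\pi(\lambda)g)_{\lambda\in\Lambda}$ is a frame. The functions
$$y_k(t)=\frac{1+e^{\pi it/N_k}}{2c_k}\,g(t+N_k)$$
belong to $\Sigma_2(\Phi)$. The terms of $g$ with index less than $k$ contribute $O(N_{k-1}/(N_kc_k))$ to $y_k$ in norm, and those with index greater than $k$ contribute $O(c_{k+1}/c_k)$. Hence $y_k\to\chi$.

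Suppose that $\chi=a\pi(x,\omega)g+b\pi(x',\omega')g$ with $x,x'\in\mathbb Z$. Restrict this identity to $x+[N_k,N_k+1)$ for a large $k$. If $x\ne x'$, we get $a=0$, and symmetrically $b=0$. If $x=x'$, then $ae^{2\pi i\omega t}+be^{2\pi i\omega't}$ vanishes on an interval, hence identically. Both cases are impossible, so $\chi$ has no best two-term approximant.

Our necessary conditions refer to all subfamilies or to all equivalent norms. They do not characterize existence for one family in one norm, as the last example shows.

**Example 3.8.** Let $u,v,e_1,e_2,\dots$ be an orthonormal basis, and let $\Phi$ consist of $u+v$, $u-v$ and all $u+2e_n$. For any $x$, the numbers $|\langle x,\phi_j\rangle|/\|\phi_j\|$ tend to $|\langle x,u\rangle|/\sqrt5$, and one of the first two is at least $|\langle x,u\rangle|/\sqrt2$. Their supremum is therefore attained, so $\Sigma_1(\Phi)$ is proximinal. However, SP(1) fails, and the weak limit $u$ of the atoms is not in $\Sigma_1(\Phi)$.

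**4. Proofs of theorems.** We need five lemmas. The first is a form of Mazur's classical lemma on basic sequences.

**Lemma 4.1.** *Let $F\subset X$ be a finite dimensional subspace, let $(W_n)$ be weakly null, and let $\varepsilon>0$. For all large $n$,*
$$\|a\|\le(1+\varepsilon)\|a+w\|\qquad(a\in F,\ w\in W_n).$$

*Proof.* Otherwise, along a subsequence, there are unit vectors $a_n\to a$ in $F$ and vectors $w_n\in W_n$ with $\|a_n+w_n\|<(1+\varepsilon)^{-1}$. The $w_n$ are bounded, so $a_n+w_n\to a$ weakly. This gives $1=\|a\|\le(1+\varepsilon)^{-1}$, a contradiction. $\square$

The next three lemmas produce distances which are not attained. The first works in the given norm. It uses the Asplund–Lindenstrauss theorem: a continuous convex function on a real Banach space with separable dual is Fréchet differentiable on a dense set [6, Chapter 2]. The passage from differentiability to norm convergence of functionals is Šmulian's argument. For related links between distance functions and weak limits, see [3].

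**Lemma 4.2.** *Let $X$ be reflexive and let $V_n\subset X$ be finite dimensional subspaces. Suppose that vectors $y_n\in V_n$ converge weakly to $y\notin\bigcup_nV_n$. Then there is $x\in X$ such that $\operatorname{dist}(x,V_n)$ is strictly decreasing along a subsequence.*

*Proof.* Regard $X$ as a real space. The seminorms $s_n=\operatorname{dist}(\cdot,V_n)$ are dominated by the norm. By separability we may assume that they converge pointwise to a continuous seminorm $s$. It suffices to find $x$ with $s_n(x)>s(x)$ for infinitely many $n$.

Suppose there is no such $x$. Then the closed sets
$$E_N=\{x: s_n(x)\le s(x)\text{ for all }n\ge N\}$$
cover $X$. By Baire's theorem the union of their interiors is dense. Since $X^*$ is separable, the set $D$ of points of this union at which $s$ is Fréchet differentiable is also dense.

Fix $x\in D$, say $x\in\operatorname{int}E_N$, and let $f=s'(x)$. By the Hahn–Banach theorem there are $f_n\in X^*$ with $f_n\le s_n$ and $f_n(x)=s_n(x)$. In particular, $f_n$ vanishes on $V_n$. Given $\varepsilon>0$, choose $r>0$ such that
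$$x+h\in E_N,\qquad s(x+h)\le s(x)+f(h)+\varepsilon r\qquad\text{for }\|h\|\le r.$$
For these $h$ and for $n\ge N$,
$$f_n(h)\le s_n(x+h)-s_n(x)\le s(x+h)-s_n(x)\le f(h)+\varepsilon r+s(x)-s_n(x).$$
Hence $\limsup_n\|f_n-f\|\le\varepsilon$, and so $f_n\to f$ in norm. It follows that
$$f(y)=\lim_nf(y_n)=\lim_n(f-f_n)(y_n)=0.$$
By convexity, $s(x-y)\ge s(x)-f(y)=s(x)$.

Letting $x\in D$ tend to $y$, we obtain $s(y)=0$. But $y\in E_N$ for some $N$. Thus $s_N(y)=0$, that is, $y\in V_N$, a contradiction. $\square$

**Lemma 4.3.** *Let $C=\bigcup_iV_i$ be a countable union of finite dimensional subspaces of $X$, and let $y\notin C$ be the weak limit of a sequence $y_n\in C$. Then there is an equivalent norm in which $y$ has no nearest point in $C$. If $X$ is a Hilbert space, this norm can be chosen to come from an inner product.*

*Proof.* If $\operatorname{dist}(y,C)=0$, the given norm will do, so assume that this distance is positive. Choose $\delta>0$ with $\delta\sup_n\|y-y_n\|^2<1$. For a continuous seminorm $q$ put
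$$\|h\|_q=(\delta\|h\|^2+q(h)^2)^{1/2},\qquad D_i(q)=\inf_{v\in V_i}\|y-v\|_q,\qquad D(q)=\inf_iD_i(q).$$
Each $\|\cdot\|_q$ is an equivalent norm. Say that $q$ has *finite rank* if its kernel has finite codimension. In that case $q(y-y_n)\to0$, so $D(q)<1$.

We construct continuous seminorms $q_1\ge q_2\ge\cdots$ and numbers $\gamma_i>1$ such that for every $k$
$$D(q_k)>1,\qquad D_i(q_k)>\gamma_i\ \ (i\le k),\qquad D(q_{k+1})\le1+1/k. \tag{4.1}$$
Let $q_1$ be a multiple of the norm with $D(q_1)>1$, and take $\gamma_1\in(1,D(q_1))$.

Given $q_k$, let $F=\operatorname{span}(\{y\}\cup V_1\cup\dots\cup V_k)$. For any $\eta>0$ there is a finite rank seminorm $q'\le q_k$ with $q'\ge(1-\eta)q_k$ on $F$. Indeed, by the Hahn–Banach theorem and compactness of the unit sphere of $F/(F\cap\ker q_k)$, one can take the maximum of the moduli of finitely many functionals dominated by $q_k$. For small $\eta$ we have $D_i(q')>\gamma_i$ for all $i\le k$.

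Consider the seminorms $p_t=((1-t)q_k^2+tq'^2)^{1/2}$, $0\le t\le1$. For a constant $c$ depending only on $q_k$ and $\delta$,
$$\big|\|h\|_{p_t}^2-\|h\|_{p_s}^2\big|\le|t-s|\,q_k(h)^2\le c\,|t-s|\,\|h\|_{p_s}^2 .$$
Thus $D(p_t)$ is continuous in $t$. Since $D(p_0)>1>D(p_1)$, we can choose $q_{k+1}=p_t$ with $1<D(q_{k+1})\le1+1/k$. As $q'\le q_{k+1}\le q_k$, the inequalities $D_i(q_{k+1})>\gamma_i$ hold for $i\le k$. Taking $\gamma_{k+1}\in(1,D(q_{k+1}))$ completes the step.

Let $q=\lim_kq_k$. By (4.1), $D(q)\le1$, while $\|y-v\|_q=\lim_k\|y-v\|_{q_k}\ge\gamma_i>1$ for every $v\in V_i$. So the distance $D(q)$ is not attained.

In a Hilbert space all the seminorms can be kept Hilbertian. If $q_k(h)=\|Sh\|$ for a bounded operator $S$, take $q'(h)=\|PSh\|$, where $P$ is the orthogonal projection onto $S(F)$. The parallelogram law passes to $p_t$ and to $q$. $\square$

**Lemma 4.4.** *Let $V_n\subset X$ be subspaces of dimension at most $m$. Suppose that a bounded sequence $y_n\in V_n$ has no weakly convergent subsequence. Then there are $x\in X$ and an equivalent norm in which $\operatorname{dist}(x,V_n)$ is strictly decreasing along a subsequence.*

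*Proof.* By the Eberlein–Šmulian theorem there is a free ultrafilter $\mathcal U$ on $\mathbb N$ along which $y_n$ converges weak\* to some $z\in X^{**}\setminus X$. We say "for most $n$" to mean "for all $n$ in some member of $\mathcal U$".

Let $Z\subset X^{**}$ be the space of weak\* limits along $\mathcal U$ of bounded sequences $v_n\in V_n$. Expanding in Auerbach bases of the $V_n$ shows that $\dim Z\le m$. Choose $f\in X^*$ with $f|_{Z\cap X}=0$ and $z(f)=1$. Dividing $y_n$ by $f(y_n)$ whenever $|f(y_n)|>1/2$, we may assume that $f(y_n)=1$ for most $n$. The formula $\theta(a+\zeta)=f(a)$, for $a\in X$ and $\zeta\in Z$, defines a functional on $X+Z$. It is bounded because $X$ is closed and of finite codimension there.

Let $F\subset X$ be a finite dimensional subspace with $F\cap Z=\{0\}$. We claim that for most $n$
$$|f(a)|\le2\|\theta\|\,\|a+v\|\qquad(a\in F,\ v\in V_n). \tag{4.2}$$
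Otherwise, for most $n$, the inequality fails for a unit vector $a_n\in F$ and some $v_n\in V_n$. These $v_n$ are bounded. Taking limits, we get a unit vector $a\in F$ and $\zeta\in Z$ with
$$2\|\theta\|\,\|a+\zeta\|\le|f(a)|=|\theta(a+\zeta)|\le\|\theta\|\,\|a+\zeta\|.$$
Then $a=-\zeta\in F\cap Z$, which is impossible.

Put $\rho=\operatorname{dist}(z,X)>0$. If $\xi=a+v+tz$ with $a,v\in X$, then $|t|\le\|\xi\|/\rho$ and $\|a+v\|\le(1+\|z\|/\rho)\|\xi\|$. So, when (4.2) holds, the functional $a+v+tz\mapsto f(a)+t$ is well defined on $F+V_n+\operatorname{span}\{z\}$. Its norm is at most a constant $L$ independent of $F$ and $n$. By Helly's lemma it is induced by some $g\in X^*$ with $\|g\|\le L+1$. Thus for most $n$ there is $g\in X^*$ with
$$\|g\|\le L+1,\qquad g|_F=f|_F,\qquad g|_{V_n}=0,\qquad z(g)=1. \tag{4.3}$$

We now choose indices $n_0<n_1<\cdots$ and functionals $g_1,g_2,\dots$. Writing $x_k=y_{n_k}$ and $F_k=\operatorname{span}\{x_i:i<k\}$, we require that:

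- $f(x_k)=1$ and $x_k\notin F_k+Z$;
- $|g_i(x_k)-1|\le1/2$ for $1\le i<k$;
- if $k\ge1$, then $g_k$ satisfies (4.3) with $F=F_k$ and $n=n_k$.

Each requirement can be met for most values of $n_k$. For the first, note that $y_n$ cannot lie in the finite dimensional space $(F_k+Z)\cap X$ for most $n$, since $z\notin X$. The second follows from $z(g_i)=1$. The third is available because the earlier choices ensure $F_k\cap Z=\{0\}$.

Take $\delta>0$ with $\delta\sup_k\|x_0-x_k\|\le1$, and define the equivalent norm
$$\|h\|'=\max\Big\{\delta\|h\|,\ \sup_{i\ge1}(1+1/i)|g_i(h)|\Big\}.$$
For $k\ge1$ and $v\in V_{n_k}$ we have $g_k(x_0-v)=1$, so $\|x_0-v\|'\ge1+1/k$. Equality holds for $v=x_k$, because $g_i(x_0-x_k)=0$ for $i>k$ and $|g_i(x_0-x_k)|\le1/2$ for $i<k$. Hence the new distance from $x_0$ to $V_{n_k}$ equals $1+1/k$. $\square$

The last lemma takes the place of ULI in the analytic case. We use two classical facts (see [7]). The ring $\mathcal O$ of convergent real or complex power series in $N$ variables is Noetherian and local. If $\mathfrak m$ is its maximal ideal, then $\bigcap_k(\mathfrak a+\mathfrak m^k)=\mathfrak a$ for every ideal $\mathfrak a$, by Krull's theorem.

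**Lemma 4.5.** *Let $R$ be a real analytic map from a finite dimensional real analytic manifold into $X$, and let $K$ be a compact subset of the manifold. Then the set $\{R(z)/\|R(z)\|:z\in K,\ R(z)\ne0\}$ is relatively compact in norm.*

*Proof.* Let $z_n\in K$ and $R(z_n)\ne0$. Passing to a subsequence and rescaling a chart, we may assume that $z_n\to0$ in $(-1,1)^N$, and that on this cube $R(z)=\sum_\alpha R_\alpha z^\alpha$ with $\sum_\alpha\|R_\alpha\|<\infty$. The operator
$$T:\ell^2(\mathbb N_0^N)\to X,\qquad Tc=\sum_\alpha c_\alpha R_\alpha,$$
is compact, and $R(z)=Tv(z)$, where $v(z)=(z^\alpha)_\alpha$. For $\xi\in\ell^2$ define $h_\xi\in\mathcal O$ by $h_\xi(z)=\langle v(z),\xi\rangle$.

Let $E$ be the subspace of those $\xi$ for which $\langle\cdot,\xi\rangle=f\circ T$ with some $f\in X^*$. Then $E^\perp=\ker T$. Let $\mathfrak a$ be the ideal generated by the $h_\xi$ with $\xi\in E$, that is, by the germs $f\circ R$. Finitely many of these germs generate $\mathfrak a$, so
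$$h(z_n)=O(\|R(z_n)\|)\qquad\text{for every }h\in\mathfrak a. \tag{4.4}$$

For each $k$, the map $\xi\mapsto h_\xi+\mathfrak m^k$ into the finite dimensional space $\mathcal O/\mathfrak m^k$ is continuous. The image of $\mathfrak a$ in that space is a linear subspace, hence closed. So for $\xi\in\overline E$ we have $h_\xi\in\mathfrak a+\mathfrak m^k$ for all $k$, and therefore $h_\xi\in\mathfrak a$.

Let $P$ be the orthogonal projection onto $\overline E$. By (4.4) the vectors $Pv(z_n)/\|R(z_n)\|$ are weakly bounded, hence bounded. The compact operator $T$ maps them to $R(z_n)/\|R(z_n)\|$, so the latter sequence has a convergent subsequence. $\square$

**4.1. Proof of Theorem 3.1.** Clearly (b) implies (c). Assume (a), and fix an equivalent norm, $x\in X$, $I\subset\mathbb N$ and $\mu\le m$. Choose $A_n\subset I$ with $\#A_n\le\mu$ and
$$\operatorname{dist}(x,V_{A_n})\to\sigma:=\operatorname{dist}(x,\Sigma_\mu(\Phi_I)).$$
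By the $\Delta$-system lemma [2, Lemma 4.1], a sequence of sets of bounded size has a subsequence of the form $A_n=B\cup C_n$, with $B$ fixed and the $C_n$ pairwise disjoint. Along a further subsequence (2.1) holds. Then $V_{A_n}=F+W_n$, where
$$F=V_B+U\subset V_{A_n}\subset\Sigma_\mu(\Phi_I).$$
Apply Lemma 4.1 to $F+\operatorname{span}\{x\}$. For each $\varepsilon>0$ and all large $n$ it gives $\operatorname{dist}(x,F)\le(1+\varepsilon)\operatorname{dist}(x,V_{A_n})$. Thus $\operatorname{dist}(x,F)\le\sigma$, and a nearest point in the finite dimensional space $F$ is a best approximant. This proves (b).

Now suppose that (a) fails, and let $\mu\le m$ be the least number for which SP($\mu$) fails. We shall find $I$ such that $\Sigma_\mu(\Phi_I)$ is not proximinal in some equivalent norm. If $X$ is reflexive, this will be the given norm.

*Step 1. Choice of the blocks.* Take pairwise disjoint sets $C_n$ with $\#C_n\le\mu$ such that no subsequence of $V_n:=V_{C_n}$ has the form (2.1). By minimality we may assume that $\#C_n=\mu$. Enumerate each $C_n$. For $S\subset\{1,\dots,\mu\}$ let $C_n^S$ consist of the elements whose positions belong to $S$. By minimality again, we may assume that for every proper subset $S$
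$$V_{C_n^S}=U_S+W_n^S,\qquad (W_n^S)_n\text{ weakly null}. \tag{4.5}$$

Pass to a subsequence for which $U=\bigcap_nV_n$ has the largest possible dimension. Then $U$ contains every $U_S$, and a vector outside $U$ belongs to only finitely many $V_n$.

*Step 2. Choice of the vector and the norm.* Let $Y$ be a closed complement of $U$ in $X$. Since $V_n=U+(V_n\cap Y)$, the sequence $(V_n\cap Y)$ is not weakly null. Hence, along a subsequence, there are unit vectors $y_n\in V_n\cap Y$ and $f\in X^*$ with $\inf_n|f(y_n)|>0$.

Suppose first that a subsequence of $(y_n)$ converges weakly to some $y$, as is always the case if $X$ is reflexive. Then $y\in Y\setminus\{0\}$, so $y\notin U$. After discarding finitely many terms, we have $y\notin\bigcup_nV_n$. If $X$ is reflexive, we apply Lemma 4.2 and keep the given norm. Otherwise Lemma 4.3 gives an equivalent norm in which $\inf_n\operatorname{dist}(y,V_n)$ is not attained. If $(y_n)$ has no weakly convergent subsequence, we apply Lemma 4.4.

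In every case we obtain a norm, which we use from now on, a vector $x$, and a subsequence along which
$$\operatorname{dist}(x,V_n)\ \text{ decreases strictly to a limit }\sigma. \tag{4.6}$$
Since $U\subset V_n$, we have $\operatorname{dist}(x,U)>\sigma$. Fix $\varepsilon>0$ such that
$$(1+\varepsilon)^{-\mu}\operatorname{dist}(x,U)>\sigma. \tag{4.7}$$

*Step 3. Choice of the subfamily.* It remains to control the sums which use atoms from several blocks. By Lemma 4.1 we can choose $n_1<n_2<\cdots$ such that, for all $k$ and all proper subsets $S$,
$$\|a\|\le(1+\varepsilon)\|a+w\|\quad\text{for } a\in\operatorname{span}\{x\}+U+\sum_{i<k}V_{n_i},\quad w\in W_{n_k}^S. \tag{4.8}$$
Put $I=\bigcup_kC_{n_k}$. By (4.6), $\operatorname{dist}(x,\Sigma_\mu(\Phi_I))\le\sigma$.

Let $A\subset I$, $\#A\le\mu$ and $v\in V_A$. If $A$ is one of the blocks $C_{n_k}$, then $\|x-v\|>\sigma$ by (4.6). Otherwise $A$ meets every block in a proper subset. By (4.5) we can then write
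$$v=u+w_1+\dots+w_r,\qquad u\in U,\quad w_i\in W^{S_i}_{n_{k_i}}\subset V_{n_{k_i}},$$
where $r\le\mu$, $k_1<\dots<k_r$, and the sets $S_i$ are proper. Removing $w_r,\dots,w_1$ in turn by means of (4.8), and using (4.7), we get
$$\|x-v\|\ge(1+\varepsilon)^{-\mu}\|x-u\|>\sigma.$$
Thus $x$ has no nearest point in $\Sigma_\mu(\Phi_I)$. So (b) fails, and (c) fails if $X$ is reflexive. $\square$

**4.2. Proof of Theorem 3.2.** Suppose that $\Sigma_m(\Phi)$ is weakly sequentially closed. In any equivalent norm a minimizing sequence is bounded, so it has a weakly convergent subsequence. The limit lies in $\Sigma_m(\Phi)$, and it is a nearest point by weak lower semicontinuity of the norm. The converse is Lemma 4.3, applied to the countable family of spaces $V_A$ with $\#A\le m$.

On a Hilbert space, the equivalent inner product norms are exactly the norms $h\mapsto\|Th\|$ with $T$ bounded and invertible. The set $\Sigma_m(\Phi)$ is proximinal in such a norm if and only if $T\Sigma_m(\Phi)=\Sigma_m(T\Phi)$ is proximinal in the given one. The last assertion of Lemma 4.3 completes the proof. $\square$

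**4.3. Proof of Theorem 3.3.** We group the atoms into clusters, a device familiar from concentration compactness [8]. After passing to a subsequence, any bounded sequence in $\Sigma_m(\Phi)$ has the form
$$y_n=\sum_{i=1}^ra_{n,i}\pi(\lambda_{n,i})g_i,$$
where $r\le m$ and $g_1,\dots,g_r\in\mathcal G$ do not depend on $n$.

*Step 1. The clusters.* We may assume that for every pair $i,i'$ the sequence $\lambda_{n,i}^{-1}\lambda_{n,i'}$ either stays in a compact set or tends to infinity. The first alternative defines an equivalence relation on $\{1,\dots,r\}$. For each class $J$ fix $i_J\in J$ and put $\lambda_{n,J}=\lambda_{n,i_J}$. Then
$$y_n=\sum_J\pi(\lambda_{n,J})u_{n,J},\qquad u_{n,J}=\sum_{i\in J}b_{n,i}\pi(z_{n,i})g_i. \tag{4.9}$$
Here $|b_{n,i}|=|a_{n,i}|$, and the points $z_{n,i}=\lambda_{n,J}^{-1}\lambda_{n,i}$ lie in $K\cap\Lambda^{-1}\Lambda$ for a fixed compact set $K$.

Every bounded set of vectors $\sum_{i\in J}b_i\pi(z_i)g_i$ with $z_i\in K\cap\Lambda^{-1}\Lambda$ is relatively compact. In case (i) these vectors lie in one finite dimensional space. In case (ii) we apply Lemma 4.5 to the analytic map $(z,b)\mapsto\sum_{i\in J}b_i\pi(z_i)g_i$ and the compact set $K^J\times\{b:\|b\|_{\ell^2}=1\}$.

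*Step 2. The vectors $u_{n,J}$ are bounded.* Suppose that $t_n=\max_J\|u_{n,J}\|\to\infty$ along a subsequence. By Step 1 we may assume that $u_{n,J}/t_n\to u_J$ in norm for every $J$. Then $\|u_{J_0}\|=1$ for some $J_0$. For $J\ne J_0$ we have $\lambda_{n,J_0}^{-1}\lambda_{n,J}\to\infty$, so (2.2) and (4.9) give
$$t_n^{-1}\pi(\lambda_{n,J_0})^{-1}y_n\to u_{J_0}\quad\text{weakly}.$$
But the left-hand side tends to $0$ in norm, a contradiction.

*Step 3. Conclusion.* Suppose that the $y_n$ use pairwise disjoint sets of indices. Since $\Lambda$ is locally finite, $\lambda_{n,J}\to\infty$ for every $J$. By Steps 1 and 2, all the $u_{n,J}$ converge in norm along a subsequence. Along it $y_n\to0$ weakly, by (2.2) and (4.9). The argument applies to every subsequence of the original sequence, so $\Phi$ has VP($m$). Condition (b) follows from Theorem 3.1.

Finally, assume (i) and suppose that ULI($m$) fails. We can then choose the bounded sequence $(y_n)$ so that each $y_n$ is expanded in linearly independent atoms and $\max_i|a_{n,i}|\to\infty$. The families $(\pi(z_{n,i})g_i)_{i\in J}$ are linearly independent, and only finitely many different families occur. Hence there is a constant $c$ with $|a_{n,i}|=|b_{n,i}|\le c\|u_{n,J}\|$ for all $n$, all $J$ and all $i\in J$. This contradicts Step 2. $\square$
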